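# On the limits of adaptation in functional modal regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional mode; Functional statistics; Adaptive estimation; Lower bound; Almost complete convergence.

**Abstract.** The conditional mode at a given curve $x$ is estimated from i.i.d. data. The conditional distribution function is $\nu$-Hölder in the regressor. The conditional density has a nondegenerate mode, and its $\beta$-Hölder norm is bounded at $x$ only. For any known small ball function, and $(\beta,\nu)$ in a compact rectangle, we determine all families of rates that one estimator can attain uniformly. The remaining conclusions concern small balls of fractal or exponential type. An estimator can then be minimax only along a monotone curve of pairs $(\beta,\nu)$. The obstruction persists when constants may depend on the law: outside countably many monotone curves, any given estimator misses the optimal rate at some fixed law. The optimal exponent can be reached at every fixed law. An estimator that does so has the optimal rate for at most countably many interior pairs, and any countable set of pairs can be accommodated.

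## 1. Introduction

The conditional mode is a natural predictor when the response is skewed or heavy tailed. Its estimation from functional regressors is treated in Ferraty and Vieu (2006). Following Ota *et al.* (2019), Azzi *et al.* (2022) estimate it by minimizing the derivative of the conditional quantile function. Their model involves two regularities of different kinds. The conditional distribution function is Hölder in the regressor, whereas smoothness in the response is required at the target curve only. They choose their two bandwidths by cross-validation. They also ask whether the rate can be improved without losing robustness, which they describe as good behavior when the ideal hypotheses are not entirely met. We study this question for the regularity hypotheses. Outliers are not considered.

Earlier work suggests that unknown regularity should cost little. Adaptive estimators are known for the mode of a density (Klemelä, 2005; Arias-Castro *et al.*, 2022), for the conditional distribution function given a curve (Chagny and Roche, 2014), and for conditional densities with different regularities in the two variables (Bertin *et al.*, 2016; Li *et al.*, 2022). The loss there is at most logarithmic.

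Two negative results are closest to ours. Cai and Low (2005) describe adaptation for linear functionals in white noise through a between-class modulus, which can impose a polynomial loss. Liu and Gao (2019) show that a density estimator cannot adapt both to smoothness and to the proportion of arbitrary outliers. Both results concern maximal risks, so the unfavorable law changes with $n$.

We show that a conflict of this kind occurs in the model of Azzi *et al.* (2022) without any contamination, and we determine exactly which rates remain attainable. We then turn to rates at a fixed law, which is how results in functional statistics are usually stated. Lower bounds for maximal risks need not survive in that setting (Brown *et al.*, 1997). For fractal or exponential small balls, we find that the loss in the exponent does disappear. The optimal rate, however, can be attained only on a set of regularities of dimension at most one, and only on a countable set of interior regularities if no exponent is to be sacrificed. We know of no earlier result of this type.

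Section 2 introduces the model and Section 3 states the results, which are proved in Section 4. Section 5 gives numerical values of the rates, and Section 6 discusses the consequences.

## 2. The model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$. The space $\mathcal F$ carries a semi-metric $d$ satisfying the triangle inequality. We fix $x\in\mathcal F$ and put $\phi_x(r)=\mathbb P(d(X,x)\le r)$. The law of $X$ is fixed throughout, and estimators may depend on it. The estimators that we construct use it only through $\phi_x$.

Let $F(\cdot|x')$ be the distribution function of $Y$ given $X=x'$, and let $f$ be the density of $F(\cdot|x)$. The target is
$$\theta=\arg\max_{y\in S}f(y),\qquad S=[-1,1].$$
We write $\|\cdot\|$ for the supremum norm on $S$. For $\beta\ge2$ and $k=\lceil\beta\rceil-1$, set
$$\|f\|_\beta=\max_{j\le k}\sup_y|f^{(j)}(y)|+\sup_{0<|y-y'|\le1}\frac{|f^{(k)}(y)-f^{(k)}(y')|}{|y-y'|^{\beta-k}},$$
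where $y,y'\in[-2,2]$. Note that $\|f\|_\beta\le2\|f\|_{\beta'}$ if $\beta\le\beta'$.

The regularity $p=(\beta,\nu)$ ranges over $\Pi=[2,B]\times[\nu_0,1]$, where $B>2$ and $0<\nu_0<1$. We order $\Pi$ coordinatewise, and $p\wedge q$ is the coordinatewise minimum. A *chain* is a totally ordered subset of $\Pi$. A chain is parametrized in a Lipschitz way by $\beta+\nu$, so it lies on a monotone curve of finite length.

Let $K$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil B\rceil$. We estimate $f'$ by
$$\hat g_{a,h}(y)=\frac1{nh^2\phi_x(a)}\sum_{i=1}^n\mathbb 1_{\{d(X_i,x)\le a\}}K'\Big(\frac{y-Y_i}h\Big).$$
For a continuous function $g$, let $T(g)$ be the smallest maximizer on $S$ of $y\mapsto\int_0^yg$. Our estimators of $\theta$ are built from the $T(\hat g_{a,h})$.

## 3. Main results

The letters $c,C,C'$ denote positive constants that do not depend on $n$ or on the point of $\Pi$ considered. We always assume

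**(H1)** $\phi_x(r)>0$ for all $r>0$.

For $L\ge1$, let $\mathcal P(p,L)$ be the set of laws satisfying the next three conditions, and put $\mathcal P(p)=\bigcup_L\mathcal P(p,L)$.

**(H2)** $|F(y|x_1)-F(y|x_2)|\le L\,d(x_1,x_2)^\nu$ for all $y,x_1,x_2$.

**(H3)** $\|f\|_\beta\le L$.

**(H4)** $f(\theta)-f(y)\ge(y-\theta)^2/L$ for all $y\in S$.

For $\beta=2$, these are quantitative counterparts of the assumptions of Azzi *et al.* (2022), where the quantile function at $x$ is $C^3$ with a positive third derivative. The classes are nested: $\mathcal P(p,L)\subset\mathcal P(s,2L)$ if $s\le p$. From now on $L\ge L_0$, where $L_0$ depends only on $B$ and is fixed in Section 4.2.

For $N>0$, let $\Delta_N(p)$ be the least $\delta>0$ such that
$$N\,\delta^{\frac{2\beta+1}{\beta-1}}\,\phi_x\Big(\delta^{\frac{\beta+1}{\nu(\beta-1)}}\Big)\ge1,\tag{1}$$
and put $\delta_n(p)=\Delta_{n/\log n}(p)$. Both exponents in (1) are nonincreasing in $p$. Hence, for large $N$, $\Delta_N$ is nonincreasing on $\Pi$, and $N^{-1/2}\le\Delta_N(p)\le\Delta_N(2,\nu_0)\to0$.

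Some statements are restricted to the two usual types of small ball probabilities.

**(H5)** As $r\to0$, either $\phi_x(r)=r^{D+o(1)}$ with $D>0$ (fractal type), or $-\log\phi_x(r)=r^{-\gamma+o(1)}$ with $\gamma>0$ (exponential type).

In these two cases set, respectively,
$$\ell_n=n,\quad e(p)=\frac{\beta-1}{2\beta+1+D(\beta+1)/\nu},\qquad\text{and}\qquad\ell_n=\log n,\quad e(p)=\frac{\nu(\beta-1)}{\gamma(\beta+1)}.$$
The function $e$ is continuous and strictly increasing in each coordinate. Inserting $\delta=\ell_n^{-e(p)\pm\eta}$ in (1) shows that, uniformly on $\Pi$,
$$\delta_n(p)=\ell_n^{-e(p)+o(1)}\quad\text{and}\quad\Delta_n(p)=\ell_n^{-e(p)+o(1)}.\tag{2}$$

Recall that $Z_n=O_{a.co.}(\psi_n)$ means that $\sum_n\mathbb P(|Z_n|>M\psi_n)<\infty$ for some $M$. We first use a uniform form of this notion. Given $A\subset\Pi$, a family of positive rates $(\psi_n(p))_{p\in A}$ is *uniformly attainable* if there are an estimator $\hat\theta_n$ and a constant $C$ such that, for all large $n$,
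$$\sup_{p\in A}\ \sup_{P\in\mathcal P(p,L)}P\big(|\hat\theta_n-\theta|>C\psi_n(p)\big)\le n^{-2}.\tag{3}$$

**Theorem 1.** *Under (H1), the family $(\psi_n(p))_{p\in A}$ is uniformly attainable if and only if there is $c>0$ such that, for all large $n$,*
$$\max\{\psi_n(p),\psi_n(q)\}\ge c\,\delta_n(p\wedge q)\quad\text{for all }p,q\in A.\tag{4}$$

Taking $A=\{p\}$ shows that $\delta_n(p)$ is the optimal rate, in the sense of (3), when $p$ is known.

**Corollary 1.** *Assume (H1) and (H5).*

*(i) The family $(\delta_n(p))_{p\in A}$ is uniformly attainable if and only if $A$ is a chain.*

*(ii) The family $(\delta_n(p)^\lambda)_{p\in\Pi}$ is uniformly attainable if $0<\lambda<\lambda^*$, and is not if $\lambda>\lambda^*$, where*
$$\lambda^*=\frac{e(2,\nu_0)}{\min\{e(B,\nu_0),\,e(2,1)\}}<1.$$
*For both types, $\lambda^*\to1/3$ as $B\to\infty$ and $\nu_0\to0$.*

We now let the constants depend on the law, and ask only for a rate in probability. Fix any nonnegative sequence $\epsilon_n\to0$, however slow. For an estimator $\hat\theta=(\hat\theta_n)$, put
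$$A(\hat\theta)=\Big\{p\in\Pi:\ \hat\theta_n-\theta=O_P\big(\delta_n(p)^{1-\epsilon_n}\big)\text{ for each }P\in\mathcal P(p,L)\Big\}.$$

**Theorem 2.** *Under (H1) and (H5), for every estimator, $A(\hat\theta)$ is a countable union of chains. In particular, it has Lebesgue measure zero and Hausdorff dimension at most one.*

Dimension one is reached, by Corollary 1(i).

Call an estimator *exponent-adaptive* if $\hat\theta_n-\theta=O_P(\delta_n(p)^{1-\eta})$ for all $p\in\Pi$, all $P\in\mathcal P(p)$ and all $\eta>0$. The next theorem shows that such estimators exist, so $\epsilon_n$ cannot be replaced by a positive constant in Theorem 2. It also gives their exact limitation.

**Theorem 3.** *Assume (H1) and (H5).*

*(i) For every countable $A\subset\Pi$, there is an exponent-adaptive estimator such that $\hat\theta_n-\theta=O_{a.co.}(\delta_n(p))$ for all $p\in A$ and all $P\in\mathcal P(p)$.*

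*(ii) If $\hat\theta$ is exponent-adaptive, then $A(\hat\theta)$ contains at most countably many points with $\beta<B$ and $\nu<1$.*

The last statement locates the cause of these phenomena. Let $\mathcal U(p,L)$ consist of the laws in $\mathcal P(p,L)$ for which the bound (H3) holds at every $x'\in\mathcal F$.

**Proposition 1.** *Assume (H1), and replace $\mathcal P$ by $\mathcal U$ in (3). Then $\delta_n(p)$ is still the optimal rate for known $p$, and the whole family $(\delta_n(p))_{p\in\Pi}$ is uniformly attainable.*

**Remark 1.** Our lower bounds use only laws whose conditional densities are all $C^2$ and strongly log-concave, uniformly in $x'$, and are $C^\infty$ when $d(x',x)>0$. The third derivative of the quantile function of a density $f$ equals $(3f'^2-ff'')/f^5$, evaluated at the quantile, and this is at least $-(\log f)''/f^3$. These laws therefore satisfy the smoothness and convexity assumptions of Azzi *et al.* (2022) at every curve.

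## 4. Proofs

### 4.1. Sufficiency in Theorem 1

For $T=T(g)$ we have $\int_T^\theta g\le0$. By (H4),
$$(T-\theta)^2/L\le\int_T^\theta f'\le\int_T^\theta(f'-g)\le|T-\theta|\,\|g-f'\|.$$
Hence
$$|T(g)-\theta|\le L\|g-f'\|,\tag{5}$$
and it suffices to estimate $f'$. Put
$$h_p=\delta_n(p)^{1/(\beta-1)},\qquad a_p=h_p^{(\beta+1)/\nu},\qquad\hat g_p=\hat g_{a_p,h_p}.$$
We take $n$ so large that all $h_p\le1/2$. Let $F_a$ be the distribution function of $Y$ given $d(X,x)\le a$, and let $g_{a,h}=\mathbb E\hat g_{a,h}$.

**Lemma 1.** *The following hold for large $n$.*

*(a) Suppose that $h\le1$, that $\sigma^2:=\log n/(nh^3\phi_x(a))\le1$, and that $F_a(y+h)-F_a(y-h)\le C'h$ on $S$. Then $\|\hat g_{a,h}-g_{a,h}\|\le C\sigma$ with probability at least $1-n^{-3}$.*

*(b) There is $C_1$, depending on $L$, such that $P(\|\hat g_s-f'\|>C_1\delta_n(s))\le n^{-3}$ whenever $s\le p$ and $P\in\mathcal P(p,L)$.*

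*Proof.* (a) The variable $\hat g_{a,h}(y)$ is an average of i.i.d. terms bounded by $C/(h^2\phi_x(a))$, with second moment at most $C/(h^3\phi_x(a))$. By Bernstein's inequality, its deviation exceeds $C(\sigma+h\sigma^2)$ with probability at most $2n^{-5}$. Both $\hat g_{a,h}$ and $g_{a,h}$ have Lipschitz constant at most $C/(h^3\phi_x(a))\le Cn\sigma$. A union bound over a grid of mesh $1/n$ gives the claim.

(b) By nestedness we may take $s=p$. Integration by parts gives
$$g_{a,h}(y)=h^{-3}\int K''\Big(\frac{y-y'}h\Big)F_a(y')\,dy'.$$
With $F(\cdot|x)$ in place of $F_a$, the right side is $K_h*f'(y)$, where $K_h=h^{-1}K(\cdot/h)$. By (H2), (H3) and Taylor's formula,
$$\|g_{a,h}-f'\|\le C(a^\nu h^{-2}+h^{\beta-1}).\tag{6}$$
At $(a,h)=(a_p,h_p)$ this is at most $C\delta_n(p)$. Moreover, $\sigma\le\delta_n(p)$ by (1), and $F_a(y+h)-F_a(y-h)\le2Lh+2La^\nu\le4Lh$. So (a) applies. ∎

Let $\Pi_n\subset\Pi$ be the product of two equispaced grids of $\lceil\log n\rceil+1$ points, endpoints included. Let $p^-$ be the largest point of $\Pi_n$ with $p^-\le p$. Then $(p\wedge q)^-=p^-\wedge q^-$.

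The exponents in (1) at $p^-$ are at most $1+C/\log n$ times those at $p$. Since $n^{-1/2}\le\delta_n(p)\le1$, this gives
$$\delta_n(p^-)\le\delta_n(p)^{1/(1+C/\log n)}\le C'\delta_n(p).\tag{7}$$

We use a variant of the rule of Lepski (1990). Say that $s\in\Pi_n$ is *accepted* if
$$\|\hat g_s-\hat g_{s'}\|\le2C_1\delta_n(s')\quad\text{for all }s'\in\Pi_n\text{ with }s'\le s.$$
The point $(2,\nu_0)$ is always accepted. Put $\psi_n^*(s)=\inf\{\psi_n(q):q\in A,\ q^-=s\}$, with $\inf\emptyset=\infty$. Let $\hat s$ minimize $\psi_n^*$ among the accepted points, with ties broken in a fixed order, and set $\hat\theta_n=T(\hat g_{\hat s})$.

Let $p\in A$ and $P\in\mathcal P(p,L)$. With probability at least $1-|\Pi_n|n^{-3}\ge1-n^{-2}$, we have $\|\hat g_s-f'\|\le C_1\delta_n(s)$ for all grid points $s\le p$. On this event $p^-$ is accepted, so $\psi_n^*(\hat s)\le\psi_n(p)$. With $s'=p^-\wedge\hat s$,
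$$\|\hat g_{\hat s}-f'\|\le\|\hat g_{\hat s}-\hat g_{s'}\|+\|\hat g_{s'}-f'\|\le3C_1\delta_n(s').$$
For every $q\in A$ with $q^-=\hat s$, (7) and (4) give $\delta_n(s')\le C\max\{\psi_n(p),\psi_n(q)\}$. Taking the infimum over $q$ yields $\delta_n(s')\le C\psi_n(p)$. Now (3) follows from (5). ∎

### 4.2. Necessity in Theorem 1

Let $F_0$ be the standard normal distribution function. Let $\mathcal D$ be the space of $C^\infty$ functions $w(r,y)$ on $[0,\infty)\times\mathbb R$ that vanish outside $[0,1]\times[-1,1]$. Define
$$|w|_*=\max_{j\le3}\sup_{r,y}|\partial_y^jw(r,y)|,$$
$$\|w\|_p=|w|_*+\|\partial_yw(0,\cdot)\|_\beta+\sup_{y,\ 0\le r<r'\le1}\frac{|w(r,y)-w(r',y)|}{(r'-r)^\nu}.$$
Let $P_w$ be the law defined by
$$F(y|x')=F_0(y)+w(d(x',x),y),$$
and let $\theta_w$ be its conditional mode at $x$.

Fix $c_0\in(0,1)$ so small that, when $|w|_*\le c_0$, all the conditional densities are positive, have a logarithm with second derivative at most $-1/2$, and have their mode in $[-1/2,1/2]$. On $S$ they are then uniformly bounded below, have uniformly bounded second derivatives, and satisfy (H4) with an absolute constant.

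We have $|d(x_1,x)-d(x_2,x)|\le d(x_1,x_2)$. Hence there is $L_0\ge2$, depending only on $B$, such that
$$|w|_*\le c_0\ \Longrightarrow\ P_w\in\mathcal P(p,\,L_0-1+\|w\|_p).\tag{8}$$
The same holds for $\|\cdot\|_p$-limits of elements of $\mathcal D$.

All our lower bounds rest on the next lemma. It compares a law that has a small bump at $x$ and around $x$ with a law that has the same bump around $x$ but not at $x$.

**Lemma 2.** *There are constants $c_2,C_2$ such that the following holds for all large $N$, uniformly in $p,q\in\Pi$ and in $z\in\mathcal D$ with $|z|_*<c_0$. There exist $u,v\in\mathcal D$, vanishing for $r\ge\Delta_N(p\wedge q)$, with $\|u\|_p\le C_2$ and $\|v\|_q\le C_2$, such that for every estimator and every $\kappa>0$ with $|z|_*+C_2\kappa\le c_0$,*
$$\max_{w\in\{z+\kappa u,\ z+\kappa v\}}P_w\Big(|\hat\theta_n-\theta_w|>c_2\kappa\,\Delta_N(p\wedge q)\Big)\ge\frac14\exp\Big(-\frac{C_2\kappa^2n}N\Big).$$

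*Proof.* Write $p\wedge q=(\beta,\nu)$. By symmetry we may assume that $q=(\beta,\nu')$, with $\nu'\ge\nu$. Put
$$h=\tfrac12\Delta_N(p\wedge q)^{1/(\beta-1)},\qquad\xi=h^{\beta+1}.$$
The minimality in (1) gives
$$h^{2\beta+1}\phi_x(\xi^{1/\nu})<1/N.\tag{9}$$

Fix a smooth function $\chi$, supported in $[-1,1]$, with $\chi''(0)=1$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$. For $\mu\in[\nu_0,1]$, set
$$b_\mu(r,y)=\xi\,\chi\Big(\frac{y-\theta_z}h\Big)\,\omega(r\xi^{-1/\mu}).$$
This function belongs to $\mathcal D$ and vanishes for $r\ge\xi$, and $\xi\le\Delta_N(p\wedge q)$. Since $\beta\ge2$, we have $|b_\mu|_*\le C$. By scaling, $\|\partial_yb_\mu(0,\cdot)\|_\beta\le C$. Also,
$$|b_\mu(r,y)-b_\mu(r',y)|\le C\xi\min\{1,|r-r'|\xi^{-1/\mu}\}\le C|r-r'|^\mu.$$

Take
$$v=b_{\nu'},\qquad u=b_{\nu'}-b_\nu.$$
Then $\|v\|_q\le C$. If $\nu'=\nu$, then $u=0$. Otherwise $\nu$ is the second coordinate of $p$. In that case $\|u\|_p\le C$ whatever the first coordinate of $p$, because $u(0,\cdot)=0$.

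The conditional densities of $P_{z+\kappa u}$ and $P_{z+\kappa v}$ differ by $\kappa\,\partial_yb_\nu$. This difference is at most $C\kappa h^\beta$, and it vanishes unless $|y-\theta_z|\le h$ and $d(x',x)\le\xi^{1/\nu}$. By (9), the $\chi^2$ divergence between the two laws is at most $C\kappa^2/N$. The Kullback–Leibler divergence between the two samples is therefore at most $C\kappa^2n/N$.

The mode of $P_{z+\kappa u}$ at $x$ is $\theta_z$. Under $P_{z+\kappa v}$, the density at $x$ has derivative $\kappa h^{\beta-1}$ at $\theta_z$, and its second derivative is bounded. The two modes are thus at distance at least $c\kappa h^{\beta-1}$, which is at least $3c_2\kappa\Delta_N(p\wedge q)$ for a suitable $c_2$.

Finally, the two error probabilities of any test between laws at Kullback–Leibler divergence $I$ sum to at least $e^{-I}/2$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test that chooses the mode nearer to $\hat\theta_n$. ∎

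Take $z=0$, $N=n/\log n$, and $\kappa$ with $C_2\kappa\le c_0$ and $C_2\kappa^2\le1$. By (8), the two laws lie in $\mathcal P(p,L)$ and $\mathcal P(q,L)$ respectively. Under one of them, the error exceeds $c_2\kappa\delta_n(p\wedge q)$ with probability at least $1/(4n)>n^{-2}$. So (3) implies (4). ∎

### 4.3. Proof of Corollary 1

If $A$ is a chain, then $p\wedge q\in\{p,q\}$, and (4) holds for $\psi_n=\delta_n$. If $p$ and $q$ are incomparable, then $e(p\wedge q)<\min\{e(p),e(q)\}$, and (4) fails by (2). This proves (i).

By (2) and Theorem 1, the threshold in (ii) is the minimum of $e(p\wedge q)/\min\{e(p),e(q)\}$. For a given $p\wedge q=(\beta,\nu)$, the worst pair is $p=(B,\nu)$, $q=(\beta,1)$. It gives the value
$$\max\Big\{\frac{e(\beta,\nu)}{e(B,\nu)},\ \frac{e(\beta,\nu)}{e(\beta,1)}\Big\}.$$
The mixed derivative $\partial_\beta\partial_\nu\log e$ equals $-D/((2\beta+1)\nu+D(\beta+1))^2$ for the fractal type, and $0$ for the exponential type. So both ratios are nondecreasing in both variables, and the minimum is reached at $(2,\nu_0)$. The limit $1/3$ follows from the formulas for $e$. ∎

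### 4.4. Proof of Theorem 2

As in the uniform boundedness principle, we show that a rate valid at each law is valid uniformly near some law. The main point is that this law can be taken from a countable set that does not depend on $p$.

For integers $M\ge1$, put
$$\|w\|_{p,M}=\|w\|_p+\max_{i+j\le M}\ \sup_{r\ge1/M,\ y}|\partial_r^i\partial_y^jw(r,y)|.$$
Let $E_p$ be the Fréchet space of functions obtained by completing $\mathcal D$ for this increasing sequence of norms. The second term serves only to keep the limits $C^\infty$ away from $r=0$, as announced in Remark 1. Fix a countable set $\mathcal D_0\subset\mathcal D$ that is dense for the uniform convergence of all derivatives. It is dense in every $E_p$.

Fix an estimator. Call $(z,M)\in\mathcal D\times\mathbb N$ a *witness for $(p,\psi_n)$* if every $w\in\mathcal D$ with $\|w-z\|_{p,M}\le1/M$ satisfies $|w|_*<c_0$ and
$$P_w\big(|\hat\theta_n-\theta_w|>M\psi_n\big)\le1/5\quad\text{for all }n\ge M.\tag{10}$$
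We call $z$ the *center* of the witness.

**Lemma 3.** *Let $U$ be a nonempty open subset of $\{w\in E_p:|w|_*<c_0\}$. If $\hat\theta_n-\theta_w=O_{P_w}(\psi_n)$ for each $w\in U$, then $(p,\psi_n)$ has a witness with center in $U\cap\mathcal D_0$.*

*Proof.* Let $W_M$ be the set of $w\in U$ satisfying (10). These sets increase with $M$ and cover $U$.

They are also closed in $U$. Indeed, if $w_j\to w$, then $P_{w_j}^{\otimes n}\to P_w^{\otimes n}$ in total variation, and $\theta_{w_j}\to\theta_w$ by (5). Hence, for each $n$ and $\eta>0$,
$$P_w(|\hat\theta_n-\theta_w|>M\psi_n+\eta)\le\liminf_jP_{w_j}(|\hat\theta_n-\theta_{w_j}|>M\psi_n),$$
and we let $\eta\downarrow0$.

By Baire's theorem, some $W_{M_0}$ has nonempty interior. This interior contains a point $z\in\mathcal D_0$, together with $\{w:\|w-z\|_{p,M}\le1/M\}$ for some $M\ge M_0$. ∎

**Lemma 4.** *If $\psi_n$ and $\psi_n'$ are both $o(\Delta_n(p\wedge q))$, then $(p,\psi_n)$ and $(q,\psi_n')$ cannot have witnesses with the same center.*

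*Proof.* Suppose that $(z,M)$ and $(z,M')$ are such witnesses. Fix $\kappa>0$ so small that
$$C_2\kappa\le\min\{1/M,\ 1/M',\ c_0-|z|_*\},\qquad\tfrac14e^{-C_2\kappa^2}>\tfrac15.$$
Apply Lemma 2 with $N=n$. For large $n$, the supports of $u$ and $v$ lie in $\{r<\min(1/M,1/M')\}$. Hence $\|\kappa u\|_{p,M}\le1/M$ and $\|\kappa v\|_{q,M'}\le1/M'$. Also, $M\psi_n$ and $M'\psi_n'$ are eventually below $c_2\kappa\Delta_n(p\wedge q)$. Both probabilities in Lemma 2 are then at most $1/5$, which is a contradiction. ∎

Now let $p\in A(\hat\theta)$. By (8), Lemma 3 applies with $U=\{\|w\|_p<c_0\}$. So $(p,\delta_n(p)^{1-\epsilon_n})$ has a witness in $\mathcal D_0\times\mathbb N$. Let $A_{z,M}$ be the set of $p\in A(\hat\theta)$ for which $(z,M)$ is such a witness. Then
$$A(\hat\theta)=\bigcup_{(z,M)\in\mathcal D_0\times\mathbb N}A_{z,M}.\tag{11}$$
By (2), $\delta_n(p)^{1-\epsilon_n}=\ell_n^{-e(p)+o(1)}$. If $p$ and $q$ are incomparable, both of their rates are therefore $o(\Delta_n(p\wedge q))$. By Lemma 4, each $A_{z,M}$ is a chain. ∎

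### 4.5. Proof of Theorem 3

*Part (i).* We list countably many claims about rates, discard those that the data refute, and give priority to the earliest survivors. The idea of eventual refutation goes back to Cover (1973) and Dembo and Peres (1994). Testing a procedure on disjoint blocks appears in Bousquet *et al.* (2021).

Enlarge $A$, keeping it countable, so that every $p\in\Pi$ is a limit of points $s\in A$ with $s\le p$. By nestedness, (2) and the continuity of $e$, exponent-adaptivity then follows from the asserted rates on $A$.

Enumerate $A\times\{3,4,\dots\}$ as $(p_j,M_j)_{j\ge1}$. Let $T_{j,m}$ be the estimator $T(\hat g_{p_j})$ for sample size $m$, and put $\rho_{j,m}=M_j\delta_m(p_j)$. Call $j$ *valid* for $P$ if
$$P(|T_{j,m}-\theta|>\rho_{j,m})\le m^{-2}\quad\text{for all }m\ge M_j.$$

The estimator is defined in three steps.

1. Compute the pilot $\tilde\theta_n=T(\hat g_{(2,\nu_0)})$, and put $\tau_n=\delta_n(2,\nu_0)^{1/2}$.
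2. For $3\le m\le\sqrt n$, form $\lfloor n/m\rfloor$ disjoint blocks of size $m$. Let $\pi_{j,m}$ be the proportion of blocks on which $|T_{j,m}-\tilde\theta_n|>\rho_{j,m}+\tau_n$. *Retain* $j\le n$ if $\pi_{j,m}\le m^{-2}+n^{-1/8}$ whenever $M_j\le m\le\sqrt n$.
3. Intersect the intervals $I_j=[T_{j,n}-\rho_{j,n},\,T_{j,n}+\rho_{j,n}]$ over the retained $j$, in increasing order, and stop before the intersection becomes empty. Let $\hat\theta_n$ be the midpoint of the result, or $0$ if no index is retained.

Fix $p\in A$ and $P\in\mathcal P(p)$. Say that a sequence of events holds *a.co.* if their complements have summable probabilities. By Lemma 1(b) and (5), there is a valid $j_0$ with $p_{j_0}=p$, and $|\tilde\theta_n-\theta|\le\tau_n$ holds a.co.

On the latter event, $\pi_{j,m}$ lies between two binomial proportions: that of the blocks with $|T_{j,m}-\theta|>\rho_{j,m}+2\tau_n$, and that of the blocks with $|T_{j,m}-\theta|>\rho_{j,m}$.

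Suppose that $j$ is valid. By Hoeffding's inequality, the second proportion exceeds $m^{-2}+n^{-1/8}$ for some $m\in[M_j,\sqrt n]$ with probability at most $\sqrt n\exp(-2\lfloor\sqrt n\rfloor n^{-1/4})$. So $j$ is retained a.co. Moreover, $\theta\in I_j$ a.co.

Suppose that $j$ is not valid. Then there are $m\ge M_j$ and $\eta>0$ with
$$P(|T_{j,m}-\theta|>\rho_{j,m}+\eta)>m^{-2}+2\eta.$$
Since $\tau_n\to0$, Hoeffding's inequality for the first proportion shows that $j$ is discarded a.co.

Apply this to the finitely many $j\le j_0$. It holds a.co. that $j_0$ is retained and that all retained $I_j$ with $j\le j_0$ contain $\theta$. Step 3 then includes $I_{j_0}$, so $|\hat\theta_n-\theta|\le2M_{j_0}\delta_n(p)$.

*Part (ii).* Suppose that the conclusion fails. By (11), some chain $A_{z,M}$ contains uncountably many points with $\beta<B$ and $\nu<1$. Parametrize them by $\beta+\nu$. A set of reals has only countably many points isolated on the right. So among these points there are $p=(\beta,\nu)$ and $p_j=(\beta_j,\nu_j)$ with $p_j\ge p$, $p_j\ne p$ and $p_j\to p$.

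After passing to a subsequence, one of two cases occurs.

- If $\beta_j>\beta$ for all $j$, put $q=(\beta,1)$.
- Otherwise $\nu_j>\nu$ for all $j$, and we put $q=(B,\nu)$.

In both cases $q\ge p$, $q\ne p$ and $p_j\wedge q\to p$. Moreover, $p_j$ and $q$ are incomparable for large $j$. Choose $\eta>0$ with $(1-\eta)e(q)>e(p)$.

Consider
$$U=\{w\in E_q:\ \|w-z\|_{q,M}<1/(12M),\ |w|_*<c_0\}.$$
This open set contains $z$, and its laws belong to $\mathcal P(q)$ by (8). Exponent-adaptivity and Lemma 3 give a witness for $(q,\delta_n(q)^{1-\eta})$ with center $z'\in U\cap\mathcal D_0$.

We show that $z'$ is also the center of a witness for $p_j$. For every $w\in\mathcal D$,
$$\limsup_j\|w\|_{p_j,M}\le3\|w\|_{p,M}\le6\|w\|_{q,M}.\tag{12}$$
The second inequality holds because $p\le q$. The first follows from the interpolation inequality for Hölder seminorms,
$$[g]_{(1-\zeta)\mu+\zeta}\le[g]_\mu^{1-\zeta}[g]_1^\zeta,\qquad0\le\mu<1,$$
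on letting $\zeta\downarrow0$. The factor 3 is needed only when $\beta$ is an integer and $\beta_j>\beta$. In that case we take $g=\partial_y^{\beta+1}w(0,\cdot)$ and $\mu=0$, and use $[g]_0\le2\sup|g|\le2\|\partial_yw(0,\cdot)\|_\beta$.

By (12), $\|z'-z\|_{p_j,M}\le1/(2M)$ for large $j$. Since $p_j\in A_{z,M}$, the triangle inequality shows that $(z',2M)$ is a witness for $(p_j,\delta_n(p_j)^{1-\epsilon_n})$.

For large $j$ we also have
$$e(p_j\wedge q)<\min\{e(p_j),\,(1-\eta)e(q)\}.$$
By (2), this contradicts Lemma 4. ∎

### 4.6. Proof of Proposition 1

For $p=q$ and $z=0$, the two laws used in Section 4.2 belong to $\mathcal U(p,L)$. This gives the lower bound.

For the upper bound we use the method of Kerkyacharian *et al.* (2001). By (7), and after doubling $L$, we may assume that the true $p$ lies in $\Pi_n$. The density $f_a$ of $F_a$ now satisfies $\|f_a\|_\beta\le L$, and $g_{a,h}=K_h*f_a'$. Hence
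$$\|g_{a,h}-f_a'\|\le C\delta_n(p)\quad\text{for all }a\text{ and all }h\le h_p.$$
This bound and (6) remain valid on $[-3/2,3/2]$. Combining them at $h=h_p$ gives $|f_a'-f'|\le C\delta_n(p)$ on that interval, for all $a\le a_p$. Thus $g_{a,h}$ changes by at most $C\delta_n(p)$ on $S$ when $h$ moves within $(0,h_p]$, or when $a$ moves within $(0,a_p]$ with $h\le1/2$ fixed.

Let $\hat g_{s,q}$ be the estimator with bandwidths $\max(a_s,a_q)$ and $\max(h_s,h_q)$. Passing from $\hat g_q$ to $\hat g_{p,q}$ involves only moves of these two kinds. By Lemma 1, with probability at least $1-n^{-2}$, we have $\|\hat g_p-f'\|\le C_1\delta_n(p)$ and
$$\|\hat g_{p,q}-\hat g_q\|\le C_3\max\{\delta_n(p),\delta_n(q)\}\quad\text{for all }q\in\Pi_n.$$

Accept $s\in\Pi_n$ if $\|\hat g_{s,q}-\hat g_q\|\le C_3\delta_n(q)$ for all $q\in\Pi_n$ with $\delta_n(q)\ge\delta_n(s)$. Let $\hat s$ minimize $\delta_n$ among the accepted points, with any fixed choice if there are none. On the event above $p$ is accepted, so $\delta_n(\hat s)\le\delta_n(p)$. Therefore
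$$\|\hat g_{\hat s}-f'\|\le\|\hat g_{\hat s}-\hat g_{p,\hat s}\|+\|\hat g_{\hat s,p}-\hat g_p\|+\|\hat g_p-f'\|\le(2C_3+C_1)\delta_n(p).$$
We conclude by (5). ∎

## 5. Numerical illustration

Suppose that the law is known to lie in one of two classes, with regularities $p$ and $q$. By Theorem 1, the best rate valid on both is $\delta_n(p\wedge q)$. The table gives examples in which the two classes have the same optimal exponent. Its entries come from (2), with the $o(1)$ terms omitted.

| Small ball type | $p$ | $q$ | Rate on each class | Best common rate |
|---|---|---|---|---|
| Fractal, $D=1$ | $(4,1/3)$ | $(2,1)$ | $n^{-1/8}$ | $n^{-1/14}$ |
| Fractal, $D=3$ | $(5,2/5)$ | $(2,1)$ | $n^{-1/14}$ | $n^{-2/55}$ |
| Exponential, $\gamma=2$ | $(5,1/2)$ | $(2,1)$ | $(\log n)^{-1/6}$ | $(\log n)^{-1/12}$ |

The last row covers Brownian curves with the supremum norm, at $x=0$. There, not knowing which of two hypotheses holds halves the exponent.

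## 6. Discussion and comments

### 6.1. On the features of the results

We assume (H5) in this subsection.

**Feature 1: Accuracy against robustness.** Suppose that an estimator attains, in the sense of (3), the optimal rate for $(\beta,\nu)=(2,1)$. This is the Lipschitz case of the model of Azzi *et al.* (2022). By (4), its uniform rate for any $(\beta,\nu)$ with $\nu<1$ is no better than $\delta_n(2,\nu)$. On those classes it gains nothing from additional smoothness. This holds for every way of estimating the derivative of the quantile function, and for every bandwidth rule, including cross-validation.

**Feature 2: The benchmark for $\beta=2$.** Lemmas 3 and 4 with $p=q$ show that no estimator has a rate $o(\Delta_n(p))$ at all the laws described in Remark 1. So $e(p)$ is the optimal exponent at fixed laws too.

Theorem 1 of Azzi *et al.* (2022) displays the rate
$$a_n^{\nu/2}+b_n^{1/2}+\Big(\frac{\log n}{nb_n\phi_x(a_n)}\Big)^{1/4},$$
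if the exponent written $b$ there is read as $\nu$. For the fractal type, its best exponent is $1/(6+2D/\nu)$. This exceeds $e(2,\nu)=1/(5+3D/\nu)$ when $D>\nu$, so that bound cannot hold as displayed in this range. For this reason we use $\delta_n(2,\nu)$ as the benchmark.

### 6.2. Some future tracks

Theorem 3 settles which sets of interior regularities are possible for exponent-adaptive estimators. For arbitrary estimators, Theorem 2 gives a necessary condition, and we have shown that every chain and every countable set can be accommodated. We do not claim this for every countable union of chains. Our constructions also use $\phi_x$, and those of Theorem 1 and Proposition 1 use $L$. Fully data-driven versions, and the corresponding questions for errors integrated over $x$, remain to be studied.
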